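# On a Simpler Proof of the Fairness Bounds for Private Ensemble Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Private Aggregation of Teacher Ensembles (PATE), a student model is trained on labels chosen by a noisy vote, and the noise can harm some groups more than others. Tran and Fioretto bound this disparity by the displacement of the student's parameters, and bound the displacement by the probabilities that labels flip. This paper proves each bound with one chain of inequalities along the segment joining the non-private and private students. The only convexity fact used is that a convex function of one variable has a nondecreasing derivative. The displacement bound is obtained with the best possible constant and for any finite set of real labels.

## 1 Introduction

Differential privacy protects individuals by adding noise to a computation, and the resulting loss of accuracy need not be shared evenly. Tran and Fioretto [2023] study this effect for PATE [Papernot et al., 2018]. Their main result has two parts. The *fairness bound* (their Theorem 1) controls the gap between group excess risks by the distance $\Delta$ between the private and non-private parameters. The *deviation bound* (their Theorem 2) controls $\mathbb E[\Delta]$. Both are proved here, under the same numbers.

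Most of the published argument is spent on the deviation bound. Like the standard stability proofs, it first obtains an estimate for $\Delta^2$ from an auxiliary lemma and then cancels a factor of $\Delta$. *This detour can be skipped: the optimality conditions already express $\Delta$ as a difference of two slopes divided by $2\lambda$*, where $\lambda$ is the regularization weight.

The contributions are as follows. **(1)** The fairness bound is proved by integrating one comparison of slopes. **(2)** The deviation bound is proved by comparing slopes at the two ends of a segment, with no strong convexity lemma. **(3)** An example shows that the resulting constant is optimal, and that the published form of the deviation bound holds for the labels $\{1,\dots,C\}$ exactly when $C\le 3$. Complete proofs are in Appendix A.

## 2 Related Work

The deviation bound first appeared in Tran et al. [2021]. Its proof in Tran and Fioretto [2023] has the same structure as the sensitivity lemma of Chaudhuri et al. [2011, Lemma 1 of the arXiv version], which is the closest earlier argument. Both import the fact that a strongly convex function has a strongly monotone gradient. Two other stability arguments adapt to this setting. Bousquet and Elisseeff [2002] compare the two minimizers with points of the segment between them, while Shalev-Shwartz et al. [2009] use the quadratic growth of a strongly convex objective about its minimizer.

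The principle behind these proofs, and behind the present one, is classical. Minty [1964] presents gradient monotonicity as the extension of the one-variable fact used here, and Moreau [1965] shows that proximal maps are nonexpansive. Losses that depend linearly on the label are studied by Patrini et al. [2016], who also bound the movement of minimizers under label noise. Mangold et al. [2023] relate parameter distance to other group fairness measures.

This paper reduces the monotonicity argument to the part that the PATE bounds need. The integration in the proof of Theorem 1 is borrowed from the textbook proof of the quadratic upper bound for smooth functions [Nesterov, 2004].

## 3 Preliminaries: Slopes Along a Segment

Given $\theta^*,\tilde\theta\in\mathbb R^d$, write
$$
\tilde\theta=\theta^*+\Delta u,\qquad \Delta=\|\tilde\theta-\theta^*\|,\qquad \|u\|=1 .
$$
Norms are Euclidean, and any unit vector $u$ will do if $\Delta=0$.

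**Definition 1.** The *slope* of a differentiable function $F:\mathbb R^d\to\mathbb R$ is
$$
F'(t)=\frac{d}{dt}F(\theta^*+tu)=\langle\nabla F(\theta^*+tu),u\rangle .
$$

Two facts from elementary calculus are used:
$$
|\langle v,u\rangle|\le\|v\|\quad\text{for every } v\in\mathbb R^d, \tag{1}
$$
$$
F'(0)\le F'(t)\quad\text{if $F$ is convex and } t\ge0. \tag{2}
$$
A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

## 4 Problem Settings and Goals

A student $\bar f_\theta$ is trained on public inputs $\bar D=\{x_1,\dots,x_m\}$. A fixed ensemble of teachers assigns to each $x_i$ its plurality label $y_i$ from a finite set $\mathcal Y\subset\mathbb R$. As in the original analysis, the loss $\ell(\bar f_\theta(x),y)$ is differentiable in $\theta$.

**Privacy.** PATE adds independent $\mathcal N(0,\sigma^2)$ noise to each vote count and releases the winning label $\tilde y_i$. Put
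$$
L(\theta)=\frac1m\sum_{i=1}^m\ell(\bar f_\theta(x_i),y_i),\qquad
\tilde L(\theta)=\frac1m\sum_{i=1}^m\ell(\bar f_\theta(x_i),\tilde y_i).
$$
For $\lambda>0$, let $\theta^*$ minimize $L+\lambda\|\cdot\|^2$ and let $\tilde\theta$ minimize $\tilde L+\lambda\|\cdot\|^2$. Their distance $\Delta$ is the *model deviation*. Expectations are over the noisy labels and are therefore finite sums.

Losses are averaged, as in the proof of Tran and Fioretto [2023]. Their problem statement displays a sum, but their deviation bound requires the average (Proposition 1(c)).

**Fairness.** Let $L_a(\theta)$ be the average of $\ell(\bar f_\theta(x_i),y_i)$ over the samples of a protected group $a$.

**Definition 2.** The *excess risk* of group $a$ is $R_a=\mathbb E[L_a(\tilde\theta)]-L_a(\theta^*)$. The *unfairness* of the student is $\xi(\bar D)=\max_{a,b}(R_a-R_b)$.

## 5 PATE Fairness Analysis: Roadmap

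This section bounds the unfairness by the first two moments of $\Delta$. Sections 6 and 7 bound these moments.

**A fairness bound.** Write $G_a=\nabla L_a(\theta^*)$.

**Theorem 1.** *If each $L_a$ is convex and $\beta_a$-smooth, then*
$$
\xi(\bar D)\le 2\max_a\|G_a\|\;\mathbb E[\Delta]+\tfrac12\max_a\beta_a\;\mathbb E[\Delta^2]. \tag{3}
$$

The proof follows the gap $L_a-L_b$ along the segment. The slope of $L_a$ rises at rate at most $\beta_a$, and the slope of $L_b$ does not fall. Hence the slope of the gap is at most $\|G_a-G_b\|+\beta_at$, and it remains to integrate.

The voting noise enters the remaining bounds through the following quantity.

**Definition 3.** The *flipping probability* of $x_i$ is $p_i=\Pr[\tilde y_i\ne y_i]$.

## 6 Algorithm's Parameters

This section relates the model deviation to $\lambda$ and to the flipping probabilities.

**Definition 4.** The loss is *decomposable* if
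$$
\ell(\bar f_\theta(x),y)=z(h_\theta(x))+c\,y\,h_\theta(x)
$$
for a constant $c$, a function $z:\mathbb R\to\mathbb R$, and a real score $h_\theta(x)$ that is differentiable in $\theta$.

Write $h_i(\theta)=h_\theta(x_i)$ and $g_i=\|\nabla h_i(\theta^*)\|$. The number $g_i$ is not random, and it is at most $G_i^{\max}=\sup_\theta\|\nabla h_i(\theta)\|$.

**Theorem 2.** *If the loss is convex in $\theta$ and decomposable, then*
$$
\mathbb E[\Delta]\le\frac{|c|}{2m\lambda}\sum_{i=1}^m g_i\,\mathbb E|\tilde y_i-y_i| . \tag{4}
$$
*In particular, if any two labels differ by at most $2$, then*
$$
\mathbb E[\Delta]\le\frac{|c|}{m\lambda}\sum_{i=1}^m p_i\,G_i^{\max}. \tag{5}
$$

The proof applies (2) once, to the identity $2\lambda\Delta=L'(0)-\tilde L'(\Delta)$.

Inequality (5) is the published bound. Its original proof treats $|\tilde y_i-y_i|$ as a Bernoulli variable, so it covers two labels at distance one. In that case (4) is stronger by a factor of at least two. Theorem 2 also gives (5) for $\{-1,1\}$ and $\{1,2,3\}$. The next result shows that the label condition and the averaging convention are needed.

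**Proposition 1.** *The following hold even for nonnegative, smooth, convex, decomposable losses.*

*(a) The factor $1/2$ in (4) cannot be lowered.*

*(b) For every $C\ge4$, inequality (5) can fail when $\mathcal Y=\{1,\dots,C\}$.*

*(c) If the training losses are summed instead of averaged, (5) can fail with two labels.*

## 7 Student's Data Properties

The public data enter (4) through the numbers $g_i$. For logistic regression, $\mathcal Y=\{0,1\}$, $h_\theta(x)=\langle\theta,x\rangle$, $z(h)=\log(1+e^h)$ and $c=-1$. Thus $g_i$ is the input norm $\|x_i\|$. The same numbers control the second moment in (3).

**Corollary 1 (Theorem 2).** *For a convex decomposable loss and two labels at distance one,*
$$
\mathbb E[\Delta^2]\le\frac{c^2}{4m\lambda^2}\sum_{i=1}^m p_i\,g_i^2 . \tag{6}
$$

Corollary 2 of Tran and Fioretto [2023] states the bound $\frac{c^2}{m\lambda^2}\sum_i p_i^2(G_i^{\max})^2$ instead. That statement is false, as Remark 2 in Appendix A shows, and (6) replaces it. Neither theorem depends on it.

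## 8 Discussion, Limitations, and Conclusions

The table lists the intermediate results that each proof needs, apart from optimality of the two students and inequality (1).

| Bound | Argument | Intermediate results |
|---|---|---|
| Fairness | Tran and Fioretto | Quadratic upper bound for smooth functions; tangent lower bound; two-sided estimate of each $R_a$ |
| Fairness | This paper | Inequality (2), then one integration |
| Deviation | Chaudhuri et al.; Tran and Fioretto | Strong convexity of the objective; strong monotonicity lemma; estimate for $\Delta^2$ |
| Deviation | Shalev-Shwartz et al., adapted | Strong convexity of the objective; quadratic growth lemma; Lipschitz bound for $\tilde L-L$; estimate for $\Delta^2$ |
| Deviation | Bousquet and Elisseeff, adapted | Convexity at two comparison points; expansion of four squared norms; Lipschitz bound for $\tilde L-L$; estimate for $\Delta^2$ |
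| Deviation | This paper | Inequality (2) |

The simplification consists in removing these intermediate results. It introduces no new stability principle, and the best earlier arguments are themselves short once their lemmas are granted. The improved constant is a by-product: the lemma of Chaudhuri et al. also yields it when applied with modulus $2\lambda$.

Like the original theorems, the results require convexity. They do not cover the neural networks or the 0/1 loss used in the experiments of Tran and Fioretto [2023].

## Appendix A: Missing Proofs

Slopes are those of Definition 1, taken for a fixed outcome of the noisy vote. No result from the references is used.

**Theorem 1 (restated).** *Convex, $\beta_a$-smooth group losses satisfy (3).*

*Proof.* Fix groups $a,b$ and let $t\ge0$. Smoothness of $L_a$, inequality (2) for $L_b$, and inequality (1) give
$$
L_a'(t)-L_b'(t)\;\le\;L_a'(0)+\beta_at-L_b'(0)\;\le\;\|G_a-G_b\|+\beta_at .
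$$
Integrating over $[0,\Delta]$ and taking expectations yields $R_a-R_b\le\|G_a-G_b\|\,\mathbb E[\Delta]+\frac12\beta_a\mathbb E[\Delta^2]$. Since $\|G_a-G_b\|\le\|G_a\|+\|G_b\|$, this implies (3). ∎

**Theorem 2 (restated).** *A convex decomposable loss satisfies (4). It satisfies (5) if any two labels differ by at most $2$.*

*Proof.* At the minimizers, $2\lambda\tilde\theta=-\nabla\tilde L(\tilde\theta)$ and $2\lambda\theta^*=-\nabla L(\theta^*)$. Subtract, take the inner product with $u$, and apply (2) to $\tilde L$:
$$
2\lambda\Delta\;=\;L'(0)-\tilde L'(\Delta)\;\le\;L'(0)-\tilde L'(0)\;\le\;\frac{|c|}m\sum_{i=1}^m|\tilde y_i-y_i|\,g_i . \tag{7}
$$
The last step is (1), because $L-\tilde L=\frac cm\sum_i(y_i-\tilde y_i)h_i$. Taking expectations gives (4). If labels differ by at most $2$, then $\mathbb E|\tilde y_i-y_i|\le2p_i$, which gives (5). ∎

This completes the proofs of the two main bounds. The rest of the appendix concerns their extensions and limits.

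**Remark 1.** Theorem 2 also holds for a nondifferentiable convex loss with differentiable scores, and for minimization over a closed convex set. Assume $\Delta>0$, and use right slopes at $0$ and left slopes at $\Delta$. Optimality along the segment gives
$$
L'(0)+2\lambda\langle\theta^*,u\rangle\;\ge\;0\;\ge\;\tilde L'(\Delta)+2\lambda\langle\tilde\theta,u\rangle .
$$
The equality in (7) therefore becomes "$\le$", and the other steps are unchanged.

**Proof of Proposition 1.** Take $m=d=1$, $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$, $h_\theta(x)=\theta$, $c=-1$ and $z(h)=(h^2+C^2)/2$. The loss equals $\frac12(\theta-y)^2+\frac12(C^2-y^2)$, so it is nonnegative, convex and $1$-smooth. Also $g_1=G_1^{\max}=1$. The regularized minimizer for label $y$ is $y/(1+2\lambda)$, so
$$
\Delta=\frac{|\tilde y_1-y_1|}{1+2\lambda}. \tag{8}
$$
Let three teachers vote $1,1,C$. Then $y_1=1$ and $p:=p_1>0$.

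(a) By (8), the ratio of the left side of (4) to its right side is $2\lambda/(1+2\lambda)$. This tends to $1$ as $\lambda\to\infty$.

(b) Let $C\ge4$ and $q_j=\Pr[\tilde y_1=j]$. By symmetry, $q_2=\dots=q_{C-1}$. Swapping the noise of classes $2$ and $C$ preserves its law and turns a win of class $2$ into a win of class $C$ by a margin above $1$. Class $C$ also wins by a smaller margin with positive probability, so $q_C>q_2$. Since $\sum_{j=2}^C(j-1-C/2)=0$,
$$
\mathbb E|\tilde y_1-y_1|-\frac C2\,p=\sum_{j=2}^C\Big(j-1-\frac C2\Big)q_j=\Big(\frac C2-1\Big)(q_C-q_2)>0 .
$$
Hence $\lambda\mathbb E[\Delta]\to\frac12\mathbb E|\tilde y_1-y_1|>p$ as $\lambda\to\infty$, whereas (5) asserts $\lambda\mathbb E[\Delta]\le p$.

(c) Take $C=2$ and three copies of the sample, with summed losses. The minimizer is $\sum_iy_i/(3+2\lambda)$, and each flip raises a label by one. Thus $\mathbb E[\Delta]=3p/(3+2\lambda)$. For $\lambda>3$ this exceeds $p/\lambda$, the right side of (5). ∎

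**Proof of Corollary 1.** Square (7) and use $(\frac1m\sum_i s_i)^2\le\frac1m\sum_i s_i^2$ with $s_i=|\tilde y_i-y_i|\,g_i$. Then take expectations, noting that $\mathbb E|\tilde y_i-y_i|^2=p_i$. ∎

**Remark 2.** In example (8) with $C=2$ and $\lambda=1$, one has $\mathbb E[\Delta^2]=p/9$. The published second-moment bound asserts $\mathbb E[\Delta^2]\le p^2$. It fails whenever $0<p<1/9$, which holds for all sufficiently small $\sigma>0$.
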